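# Lagrange's principle for weak local minima under pointwise equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A weak local minimum is a local minimum on every finite-dimensional affine subspace through the point. We ask whether the first and second order necessary conditions of nondifferentiable programming hold at such minima under a regular constraint $g(x(t))=0$, $0\le t\le 1$, on continuous functions with values in $\mathbb R^n$. If the constraint defines a connected analytic curve, they hold at a nonconstant feasible point if and only if the curve has a polynomial parametrization. Suppose instead that the constraint consists of polynomial equations of degrees $d_i\ge2$, nonsingular over $\mathbb C$ and at infinity. Then, at generic feasible points whose values avoid a certain proper algebraic set, the second order condition is necessary if and only if $\sum d_i<n$. The first result rests on a classification of analytic mappings of finite rank into non-polynomial curves.*

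**Keywords.** weak local minimum, Lyusternik's theorem, tangent cone, exponential polynomial, complete intersection.

**Mathematics Subject Classification (2020):** 49K27 · 90C48 · 39B22 · 14M10

## 1 Introduction

The multiplier rule for an equality constraint $F(x)=0$, $F:X\to Y$, rests on Lyusternik's theorem: if $F'(x_0)$ is onto, every vector of its kernel is tangent to the feasible set [1]. When $\dim Y<\infty$, the required arcs can be found in finite-dimensional subspaces, so necessary conditions follow from minimality on such subspaces alone. Arutyunov [3] works in this generality and also treats abnormal points. Sadygov [15] calls this kind of minimum a weak local minimum. He introduces the corresponding tangent cone $T_s(x_0;P)$ and states second order conditions for nondifferentiable problems with a Banach space $Y$. His necessary condition [15, Theorem 5.1] is derived by restriction to finite-dimensional subspaces. That derivation needs $F'(x_0)$ to map such a subspace onto $Y$, so it does not cover $\dim Y=\infty$.

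For which constraints with infinite-dimensional range does Lagrange's principle hold at weak local minima? We know of no earlier treatment of this question. We answer it for two classes of pointwise constraints $x(t)\in M$.

Let first $M$ be a connected analytic curve and $x_0$ a nonconstant path in it (Section 4). On a polynomial curve, $T_s(x_0;P)$ is the whole kernel of $F'(x_0)$. It is a single line on other curves regularly parametrized by exponential polynomials, such as the circle. It is zero if no piece of $M$ has such a parametrization, and then $x_0$ is a weak local minimum of every function.

Next let $M$ be a complete intersection, nonsingular over $\mathbb C$ and at infinity, and let $d$ be the sum of the degrees (Section 5). For $d<n$ the cone is the whole kernel along paths avoiding a proper algebraic subset. Along generic paths it is meagre in the kernel for $d=n$, and zero for $d>n$.

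The result for curves depends on Theorem 3.1, which extends Levi-Civita's theorem [12] on functions $\psi(s+t)$ of finite rank. In that theorem and in extensions such as [2], the additive form of the argument is assumed. Here it is a conclusion, for every non-polynomial analytic curve. A conclusion of this shape occurs for polynomials, under a counting hypothesis, in the theorem of Elekes and Rónyai [8]. Our use of Kähler differentials follows Ax [4].

The construction in Section 5 is an explicit version, with continuous parameters, of the smoothing of combs in [11], with conjugate teeth as in [10]. It uses known facts on polynomial curves in complete intersections [5]. The negative results there adapt the classical rigidity of dominant mappings into varieties of logarithmic general type (see [9]).

## 2 The weak tangent cone and the second order condition

Let $\Delta=[0,1]$, $1\le r<n$, $\nu=n-r$, $X=C(\Delta,\mathbb R^n)$ and $Y=C(\Delta,\mathbb R^r)$. Let $g$ be a real analytic mapping of an open subset of $\mathbb R^n$ into $\mathbb R^r$, with $g'$ of rank $r$ on the nonempty set $M=g^{-1}(0)$. Put
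$$F(x)=g\circ x,\qquad P=F^{-1}(0),\qquad \Lambda=F'(x_0),\qquad S(h)=\tfrac12F''(x_0)(h,h),$$
where $x_0\in P$. The operator $\Lambda$ is onto. Pointwise orthogonal projection on the tangent spaces of $M$ defines a projection $\Pi:X\to\operatorname{Ker}\Lambda$. The mapping $x\mapsto\Pi(x-x_0)$ is a smooth chart of $P$ near $x_0$.

A *slice* is a set $x_0+X_0$, where $X_0$ is a finite-dimensional subspace. As in [15], a *weak local minimum* is a local minimum on every slice. The cone $T_s(x_0;P)$ consists of the $h$ for which $x_0+\tau_kh_k\in P$ for some $\tau_k\downarrow0$ and some $h_k\to h$ lying in one finite-dimensional subspace. Clearly $T_s(x_0;P)\subset\operatorname{Ker}\Lambda$. If the cone is $\{0\}$, then $x_0$ is an isolated feasible point of every slice.

Consider the problem
$$f_0(x)\to\min,\qquad f_i(x)\le0\quad(i=1,\dots,m),\qquad F(x)=0. \tag{2.1}$$
For $i=0,\dots,m$ we assume that $f_i(x_0)=0$ and
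$$f_i(x_0+x)\le\varphi_i^1(x)+\varphi_i^2(x)+o(\|x\|^2).$$
Here $\varphi_i^1$ is continuous and sublinear, and $\varphi_i^2$ is continuous and positively homogeneous of degree 2. Following [15], put
$$E(h)=\sup\Big\{\sum_i\lambda_i\varphi_i^2(h)+\langle y^*,S(h)\rangle:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ p_i\in\partial\varphi_i^1(0),\ \sum_i\lambda_ip_i+\Lambda^*y^*=0\Big\},$$
with $\sup\emptyset=-\infty$. The necessary condition in question is
$$E(h)\ge0\quad\text{whenever }\Lambda h=0\text{ and }\varphi_i^1(h)\le0\text{ for all }i. \tag{2.2}$$
For $h=0$ it says that multipliers exist. We say that *the second order rule holds at $x_0$* if (2.2) is true for every problem (2.1) having a weak local minimum at $x_0$.

Call $x_0$ *flexible* if, for every $k$ and every smooth arc $y(s)$ in $P$ with $y(0)=x_0$, some slice contains an analytic arc $x(s)\in P$ with $x(s)=y(s)+O(s^{k+1})$.

**Lemma 2.1** *(a) If $x_0$ is flexible, then $T_s(x_0;P)=\operatorname{Ker}\Lambda$ and the second order rule holds at $x_0$.*

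*(b) If $T_s(x_0;P)\ne\operatorname{Ker}\Lambda$, then the rule fails at $x_0$, already for $m=0$.*

*(c) If $T_s(x_0;P)$ is not dense in $\operatorname{Ker}\Lambda$, then some continuous convex $f_0$ has a weak local minimum on $P$ at $x_0$ and admits no multipliers.*

**Proof.** (a) The first claim is the case $k=1$ of flexibility. For the second we use the duality formula (compare [15])
$$E(h)=\inf\Big\{\max_i\big(\varphi_i^1(\xi)+\varphi_i^2(h)\big):\ \Lambda\xi+S(h)=0\Big\}. \tag{2.3}$$
To verify it, write the inner maximum as the maximum of $\langle p,\xi\rangle+\sum\lambda_i\varphi_i^2(h)$ over the weak* compact convex set of pairs $(p,\lambda)=(\sum\lambda_ip_i,\lambda)$. Then apply the minimax theorem. The infimum in $\xi$ is finite only if $p\in(\operatorname{Ker}\Lambda)^\perp$, that is, $p=-\Lambda^*y^*$. In that case $\langle p,\xi\rangle=\langle y^*,S(h)\rangle$.

Suppose (2.2) fails at $h$, and choose $\xi$ making the maximum in (2.3) negative. Since $F(x_0+sh+s^2\xi)=O(s^3)$, the set $P$ contains a smooth arc $x_0+sh+s^2\xi+O(s^3)$. By flexibility, an arc $x(s)$ of this form lies in a slice. For small $s>0$ and all $i$,
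$$f_i(x(s))\le s\varphi_i^1(h)+s^2\big(\varphi_i^1(\xi)+\varphi_i^2(h)\big)+o(s^2)<0.$$
So $x_0$ is not a weak local minimum.

(b) Take a unit vector $h\in\operatorname{Ker}\Lambda\setminus T_s(x_0;P)$. Put $f_0(x_0+x)=\varphi_0^1(x)+\varphi_0^2(x)$, where $\varphi_0^1(x)=\operatorname{dist}(x,\mathbb R_+h)$ and $\varphi_0^2(x)=-K\|x\|^2$. If a slice contained feasible points $x_0+x_k$ with $0\ne x_k\to0$ and $f_0(x_0+x_k)\le0$, then $x_k/\|x_k\|\to h$, which is impossible. Thus $x_0$ is a weak local minimum. By (2.3), $E(h)<0$ for large $K$.

(c) Take a unit vector $h\in\operatorname{Ker}\Lambda$ and $\varepsilon>0$ with $\operatorname{dist}(h,T_s(x_0;P))>2\varepsilon$. Take $\ell\in X^*$ with $\|\ell\|=\ell(h)=1$, and put
$$f_0(x_0+x)=\varphi_0^1(x)=\operatorname{dist}(x,\mathbb R_+h)-\varepsilon\ell(x).$$
A unit vector with $\varphi_0^1\le0$ is within $2\varepsilon$ of $h$. Hence $x_0$ is a weak local minimum, as in (b). Multipliers would give $\varphi_0^1(h)\ge0$, whereas $\varphi_0^1(h)=-\varepsilon$. ∎

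We need two classical facts. The common zeros of any family of holomorphic functions on a domain in $\mathbb C^N$ form an analytic set [6]. Every point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for small positive parameters (curve selection, [13]).

**Lemma 2.2** *Let $0\ne h\in T_s(x_0;P)$. Then there are $b_1,\dots,b_q\in X$, linearly independent analytic functions $a_1,\dots,a_q$ vanishing at $0$, and $l\ge1$, such that for small $s$*
$$x_0+\sum_j a_j(s)b_j\in P,\qquad \sum_ja_j(s)b_j=s^lh+O(s^{l+1}).$$

**Proof.** Let $X_0$ be the subspace in the definition of the cone. The functions $\xi\mapsto g_i(x_0(t)+\xi(t))$, $t\in\Delta$, are holomorphic on a common neighbourhood of zero in the complexification of $X_0$. Hence the set $\{(\tau,\xi)\in\mathbb R\times X_0:\tau>0,\ x_0+\tau\xi\in P\}$ is semianalytic near $(0,h)$. Select an arc $(\tau(s),\xi(s))$ starting at this point, and reparametrize it so that $\tau=s^l$. Take for the $b_j$ a basis of the span of the vectors $s^l\xi(s)$. Feasibility extends to negative $s$ by analyticity. ∎

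When using this lemma we write
$$b(t)=(x_0(t),b_1(t),\dots,b_q(t)),\qquad \Phi_s(c_0,\dots,c_q)=c_0+\sum_ja_j(s)c_j. \tag{2.4}$$
Thus $\Phi_s$ is linear and $\Phi_s(b(t))\in M$.

## 3 On mappings of finite rank into a curve

In this section $M$ is a connected one-dimensional analytic submanifold of $\mathbb R^n$. It is *polynomial* if some polynomial mapping is a diffeomorphism of an open interval onto $M$. An *exponential arc* is an immersion of an open interval into $M$ whose coordinates have the form $\sum p_j(z)e^{\lambda_jz}$, with complex polynomials $p_j$ and $\lambda_j\in\mathbb C$. A mapping $x(s,t)$ has *finite rank* if each coordinate is a finite sum of products $a(s)b(t)$ of analytic functions.

**Theorem 3.1** *Suppose $M$ is not polynomial. Let $x:I\times J\to M$ be a mapping of finite rank on an open rectangle, with $x_s\not\equiv0$ and $x_t\not\equiv0$.*

*(a) On a smaller rectangle, $x=\psi(\alpha(s)+\beta(t))$, where $\psi$ is an exponential arc and $\alpha,\beta$ are real analytic.*

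*(b) If $x=\phi\circ w$, where $\phi$ is an exponential arc and $w$ is analytic, then $w_{st}=0$.*

**Proof.** We shrink the rectangle whenever convenient. We may assume that the first coordinate $u$ of $x$ is a parameter on the relevant piece of $M$, and that $u_su_t\ne0$.

Let $K_1$ and $K_2$ be the quotient fields of the rings of complex-valued analytic functions on $I$ and $J$. Let $L$ be the field of functions of $(s,t)$ that they generate. Let $K_0\subset L$ be the kernel of $\delta=u_t\partial_s-u_s\partial_t$. Its elements are locally functions of $u$. It contains the coordinates of $x$ and is closed under the derivation $f'=f_s/u_s=f_t/u_t$. Any two of $s,t,u$ are local coordinates, so any two of $K_0,K_1,K_2$ are linearly disjoint over $\mathbb C$.

Our first aim is to find a nonconstant complex-valued analytic function $\theta$ such that, on some rectangle,
$$\theta(u)_{st}=0. \tag{3.1}$$

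*Step 1. Two sufficient conditions.* Let $W$ be a smooth projective variety whose function field is a finitely generated subfield of $K_0$ containing $u$. Choose smooth projective models $V_1,V_2$ of finitely generated subfields of $K_1,K_2$, large enough that $\mathbb C(W)\subset\mathbb C(V_1\times V_2)$. This inclusion defines a rational mapping $\pi:V_1\times V_2\dashrightarrow W$. Call a prime divisor of $V_1\times V_2$ *mixed* if it projects onto both factors. Each of the following conditions gives (3.1).

(i) *$W$ has a nonzero holomorphic 1-form.* Regarding the elements of $\mathbb C(W)$ as functions of $u$, we obtain a Zariski dense analytic arc in $W$. The Albanese mapping is nonconstant, so it is nonconstant on this arc. Hence some holomorphic form $\tau$ restricts to $d\theta\not\equiv0$ on the arc. The form $\pi^*\tau$ is holomorphic on $V_1\times V_2$, and is therefore a sum of forms on the factors. Thus $d\theta(u)=A(s)\,ds+B(t)\,dt$.

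(ii) *Some nonconstant $f\in\mathbb C(W)$ has order zero along every mixed divisor.* Then, for general $v\in V_2$, the divisor of $f(\cdot,v)$ does not depend on $v$. Hence $f=f_1(s)f_2(t)$, and we take $\theta=\log f$.

*Step 2. Algebraic curves.* Suppose all coordinates of $x$ are algebraic over $\mathbb C(u)$. Let $W$ be the smooth projective model of the Zariski closure of $M$. Choose $V_1,V_2$ so that their fields contain the factors in the finite rank representation. The coordinates of $x$ then have no poles along mixed divisors.

If $W$ has positive genus, (i) applies. Suppose it has genus zero, and two distinct points $P_1,P_2\in W$ are poles of coordinates. No mixed divisor is mapped to either point. So (ii) applies to a function $f$ with divisor $P_1-P_2$.

In the remaining case $W$ has genus zero and there is only one pole, which must be real. Then $x=p(\zeta)$, where $p$ is a real polynomial mapping and $\zeta$ is a real rational function of the coordinates. The function $\zeta$ is meromorphic on $M$, and $p\circ\zeta=\mathrm{id}_M$ by analytic continuation. This identity shows that $\zeta$ has no poles and is an injective immersion. So $M$ is polynomial, contrary to the hypothesis.

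In this step $d\theta$ is the restriction of a rational form $\tau$, holomorphic or equal to $df/f$, that can be chosen in terms of $M$ alone.

*Step 3. Transcendental curves.* Suppose a coordinate $G$ of $x$ is transcendental over $\mathbb C(u)$. Let $D:L\to\Omega=\Omega_{L/\mathbb C}$ be the universal derivation. Linear disjointness gives
$$\Omega=\Omega_1\oplus\Omega_2,\qquad \Omega_i=L\otimes_{K_i}\Omega_{K_i/\mathbb C},\qquad D=D_1+D_2.$$
Algebraically independent elements $f_j\in K_0$ remain so over $K_2$ and over $K_1$. Hence the $D_1f_j$ are linearly independent over $L$, and so are the $D_2f_j$. In particular, both projections are injective on the $L$-span of $DK_0$.

The derivations $\partial_s,\partial_t$ act on $\Omega$ by $\partial(f_1Df_2)=(\partial f_1)Df_2+f_1D(\partial f_2)$. These actions commute and preserve $\Omega_1$ and $\Omega_2$. On $\Omega_1$ the operator $\partial_t$ acts only on the factor $L$, so its kernel is $\Omega_{K_1/\mathbb C}$. The symmetric statement holds for $\partial_s$.

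Put $\vartheta_k=DG^{(k)}-G^{(k+1)}Du$. Then $\vartheta_0\ne0$, and direct differentiation gives
$$\partial_s\vartheta_k=u_s\vartheta_{k+1},\qquad\partial_t\vartheta_k=u_t\vartheta_{k+1}. \tag{3.2}$$
Let $N$ be the $L$-span of the $\vartheta_k$, and let $N_1$ be its projection to $\Omega_1$. The first component of $\vartheta_0$ lies in $L\otimes Q$ for a finite-dimensional $Q\subset\Omega_{K_1/\mathbb C}$. By (3.2), $N_1$ is a $\partial_t$-stable subspace of $L\otimes Q$.

Take the reduced echelon basis of $N_1$ relative to a basis of $Q$. The $\partial_t$-derivative of a basis vector lies in $N_1$ and has zero pivot entries, so it vanishes. By injectivity of the projection, $N$ has a basis $\eta_i$ with $\partial_t\eta_i=0$. Commutation gives $\partial_s\eta_i=\sum_j m_{ij}\eta_j$ with $m_{ij}\in K_1$.

Shrink $I$ so that the $m_{ij}$ are analytic. This enlarges the fields, which in characteristic zero preserves linear independence of differentials. A nonzero solution of the system $c_j'(s)+\sum_ic_i(s)m_{ij}(s)=0$ gives a form $\eta=\sum c_i\eta_i\ne0$ killed by both $\partial_s$ and $\partial_t$. Therefore
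$$\eta=\eta^1+\eta^2,\qquad\eta^i\in\Omega_{K_i/\mathbb C}. \tag{3.3}$$
The operator $u_t\partial_s-u_s\partial_t$ kills $\eta$ and every $\vartheta_k$. So the coefficients of $\eta$ in a basis chosen among the $\vartheta_k$ belong to $K_0$. Thus $\eta\in\Omega_{K_0/\mathbb C}$, and $\eta$ vanishes on the derivation $f\mapsto f'$.

The form $\eta$ is closed. Indeed, write $D\eta=\sum_{i<j}e_{ij}Df_i\wedge Df_j$ with algebraically independent $f_i\in K_0$. By (3.3), its component in $\Omega_1\otimes\Omega_2$ is zero. That component equals
$$\sum_{i<j}e_{ij}\,(D_1f_i\otimes D_2f_j-D_1f_j\otimes D_2f_i).$$
The tensors here are linearly independent, so all $e_{ij}$ vanish.

Choose $W,V_1,V_2$ so that $\eta,\eta^1,\eta^2$ are rational forms on them. If (i) fails, then $H^1(W,\mathbb C)=0$, and
$$\eta=Df_0+\sum_{i\ge1}\gamma_i\frac{Df_i}{f_i}, \tag{3.4}$$
with $f_i\in\mathbb C(W)$ and constants $\gamma_i$ linearly independent over $\mathbb Q$.

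We recall the reason for this classical decomposition. The residue divisor of $\eta$ has zero cohomology class [14, Theorem 3.1]. Write it as $\sum\gamma_iA_i$, with integral divisors $A_i$ and $\mathbb Q$-independent $\gamma_i$. Each $A_i$ has zero rational class. Since $H^1(W,\mathcal O)=0$, after rescaling $A_i$ is the divisor of a function $f_i$. The form $\eta-\sum\gamma_iDf_i/f_i$ has no residues. It has no periods either, since $H_1(W,\mathbb Q)=0$. So it has a rational primitive.

If all $f_i$ with $i\ge1$ were constant, we would have $f_0'=0$ and hence $\eta=0$. So one of them is nonconstant. By (3.3), $\eta$ has no pole along a mixed divisor. Its residue $\sum\gamma_i\operatorname{ord}f_i$ there is zero, and hence every $\operatorname{ord}f_i$, $i\ge1$, is zero. This is (ii), and (3.1) is established in all cases.

*Step 4. Proof of (a).* By (3.1), the real nonvanishing function $u_s/u_t$ is a product of a function of $s$ and a function of $t$. Write it as $\alpha'(s)/\beta'(t)$ with real $\alpha,\beta$. Then locally $x=\psi(\alpha(s)+\beta(t))$ for an analytic immersion $\psi$. Changing variables, we see that $\psi(s+t)$ has finite rank. So the derivatives of each coordinate of $\psi$ span a finite-dimensional space. Each coordinate therefore solves a linear differential equation with constant coefficients, and $\psi$ is an exponential arc.

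*Step 5. Proof of (b).* In the algebraic case, apply Step 2 also to the finite rank mapping $\phi(s+t)$. It shows that $\phi^*\tau$ is a nonzero constant multiple of $dz$. Then (3.1) says that $w_{st}=0$.

In the transcendental case, write locally $\psi=\phi\circ\kappa$, so that $w=\kappa(\alpha+\beta)$. Let $\lambda_1,\dots,\lambda_k$ and $\mu_1,\dots,\mu_l$ be bases of the groups generated by the exponents of $\phi$ and of $\psi$. The fields $\mathbb C(\kappa,e^{\lambda_i\kappa})$ and $\mathbb C(z,e^{\mu_jz})$ both contain $\mathbb C(\psi)$, which has transcendence degree at least 2. Their compositum thus has transcendence degree at most $(k+1)+(l+1)-2=k+l$.

Ax's theorem [4] states that if analytic functions $y_1,\dots,y_e$, $e\ge1$, of one variable are $\mathbb Q$-linearly independent modulo constants, then the field generated by them and their exponentials has transcendence degree at least $e+1$ over $\mathbb C$. If $\kappa$ were not affine, this would apply to the $\lambda_i\kappa$ and $\mu_jz$ and give a contradiction. So $\kappa$ is affine. In both cases the equality $w_{st}=0$ extends to the original rectangle by analyticity. ∎

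## 4 Necessary condition of the weak minimum for analytic curves

**Theorem 4.1** *Let $\nu=1$ and let $M$ be connected.*

*(a) If $M$ is polynomial, then every $x_0\in P$ is flexible.*

*(b) If $M$ is not polynomial and $x_0=\phi\circ\beta$, where $\phi$ is an exponential arc and $\beta$ is continuous, then $T_s(x_0;P)$ is the line spanned by $\phi'\circ\beta$.*

*(c) If $M$ contains no exponential arc and $x_0$ is not constant, then $T_s(x_0;P)=\{0\}$.*

**Proof.** (a) Let $p$ be the polynomial parametrization, and let $y(s)$ be a smooth arc in $P$ through $x_0$. Let $z(s)\in C(\Delta,\mathbb R)$ be the Taylor polynomial of degree $k$ of $p^{-1}\circ y(s)$. The arc $p\circ z(s)$ is feasible for small $s$ and has the required jet. It is polynomial in $s$, so it lies in a slice.

For (b) and (c), take $0\ne h\in T_s(x_0;P)$ and use the notation (2.4). Fix $t_0\in\Delta$. The points $c$ near $b(t_0)$ with $\Phi_s(c)\in M$ for all small $s$ form a real analytic set $Z$. It contains $b(t)$ for $t$ near $t_0$. Every analytic arc $c(\tau)$ in $Z$ gives a finite rank mapping $(s,\tau)\mapsto\Phi_s(c(\tau))$ into $M$.

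(b) Extend the local inverse of $\phi$ at $\beta(t_0)$ to an analytic function $\rho$ on a neighbourhood of $x_0(t_0)$ in $\mathbb R^n$. Let $\kappa(c)$ be the coefficient of $s^l$ in $\rho(\Phi_s(c))$. Along every analytic arc in $Z$ we have $\partial_s\partial_\tau\,\rho(\Phi_s(c(\tau)))=0$. This is Theorem 3.1(b) if the mapping depends on both variables, and is obvious otherwise. So $\kappa$ is constant on such arcs. By curve selection it is constant on $Z$ near $b(t_0)$.

Now $\kappa(b(t))=\rho'(x_0(t))h(t)$, which means that $h(t)=\kappa(b(t))\,\phi'(\beta(t))$. The ratio of $h$ to $\phi'\circ\beta$ is therefore locally constant, hence constant. Conversely, the arc $\phi(s+\beta(\cdot))$ lies in a slice and has velocity $\phi'\circ\beta$.

(c) Here $M$ is not polynomial. Choose $t_0$ with $h(t_0)\ne0$. If $b(t_0)$ were not isolated in $Z$, there would be a nonconstant analytic arc in $Z$ starting there. Since $1,a_1,\dots,a_q$ are linearly independent, the resulting mapping would depend on both variables. This contradicts Theorem 3.1(a). So $b(t_0)$ is isolated, and the set $\{t:b(t)=b(t_0)\}$ is open and closed in $\Delta$. Then $x_0$ is constant, a contradiction. ∎

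**Corollary 4.1** *Let $M$ be a connected analytic curve and let $x_0\in P$ be nonconstant. The second order rule holds at $x_0$ if and only if $M$ is polynomial. If $M$ is not polynomial, the first order multiplier rule already fails at $x_0$ for some continuous convex objective.*

**Proof.** Sufficiency follows from Theorem 4.1(a) and Lemma 2.1(a). Suppose $M$ is not polynomial. The set $x_0(\Delta)$ contains an open arc $M'$. After shrinking it, we may assume that $M'$ is the diffeomorphic image of an exponential arc, or that it contains no such arc. On some closed interval $\Delta'$, the path $x_0$ is nonconstant and stays in $M'$.

Apply Theorem 4.1(b) on $\Delta'$ in the first case, and Theorem 4.1(c) to $M'$ in the second. The restrictions to $\Delta'$ of the vectors of $T_s(x_0;P)$ span at most one dimension. So this cone is not dense in $\operatorname{Ker}\Lambda$, and Lemma 2.1(c) applies. ∎

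For example, the parabola falls under (a). The circle, a branch of the hyperbola and the graph of $e^z$ fall under (b). The graph of $e^{z^2}$ falls under (c), because $e^{f^2}$ is not of exponential type for any nonconstant entire $f$.

The theorem also applies to the control system $\dot y=uy$, $y(0)=1$, with $(y,u)\in C^1(\Delta)\times C(\Delta)$. The injective linear mapping $(y,u)\mapsto(\int_0^tu,\ y)$ sends admissible processes to paths in the graph of $e^z$. By (b), it sends a weak tangent vector at $(y_0,u_0)$ to a multiple of $(1,y_0)$. Evaluation at $t=0$ shows that the multiple is zero. Thus every admissible process of this regular quadratic system is a weak local minimum of every cost functional.

## 5 On the weak minimum under algebraic constraints

Let now $g_1,\dots,g_r$ be real polynomials of degrees $d_i\ge2$, and put $d=\sum d_i$. Let $M_{\mathbb C}$ be their complex zero set. We assume that the system is *nonsingular*. This means that $g'$ has rank $r$ on $M_{\mathbb C}$, and that the Jacobian of the leading forms has rank $r$ at their nonzero common complex zeros. The condition holds for generic coefficients.

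The projective closure $\overline M$ is then a smooth irreducible complete intersection, and its section $H$ at infinity is smooth. Every nonempty open subset of $M$ is Zariski dense in $M_{\mathbb C}$.

For a polynomial curve $v(\zeta)=v_1\zeta+\dots+v_N\zeta^N$ in $\mathbb C^n$, write
$$g_i(p+v(\zeta))=g_i(p)+\sum_{l=1}^{Nd_i}g_{il}(p,v)\zeta^l,\qquad G=(g_{il})\in\mathbb C^{Nd}.$$
Call $v$ *free at* $p\in M$ if $G(p,v)=0$ and $\partial_vG(p,v)$ is onto. Let $M^\circ$ be the set of $p\in M$ at which the velocities $v_1$ of free curves span $T_pM_{\mathbb C}$.

**Lemma 5.1** *If $x_0(\Delta)\subset M^\circ$, then $x_0$ is flexible.*

**Proof.** Fix $k$. By the implicit function theorem, a free curve extends continuously to free curves at nearby points. Hence there are finitely many closed sets $\Delta_\alpha\subset\Delta$ with two properties. Their relative interiors support a partition of unity $\chi_\alpha$. Each carries $\nu$ continuous families of curves, free at $x_0(t)$, whose velocities form a basis of $T_{x_0(t)}M_{\mathbb C}$.

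List each family $k$ times. Denote the entries of the list by $v^j$, and their degrees, domains and cutoff functions by $N_j$, $\Delta_j$, $\chi_j$. Choose distinct numbers $\sigma_j$ in the upper half-plane.

Our unknowns are continuous functions $e_j:\Delta_j\to\mathbb C$ and continuous families $w^j$ of polynomial curves of degree at most $N_j$, defined on $\Delta_j$, with $w^j(0)=0$. Put $\varepsilon_j=\chi_je_j$ and
$$\hat x(z)=x_0+\sum_j\Big[w^j\Big(\frac{\varepsilon_j}{z-\sigma_j}\Big)+\bar w^j\Big(\frac{\bar\varepsilon_j}{z-\bar\sigma_j}\Big)\Big], \tag{5.1}$$
where $\bar w^j$ has the conjugate coefficients and the $j$-th term is zero outside $\Delta_j$. For real $z$, the points $\hat x(z)$ belong to one slice of $X$.

Fix $t\in\Delta_j$, and let $p_j(z)$ be (5.1) without its term with pole at $\sigma_j$. For $l\ge1$, the coefficient of $(z-\sigma_j)^{-l}$ in $g_i(\hat x(z))$ is $\varepsilon_j^lR_{jil}$, where
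$$R_{jil}=\sum_{\mu=0}^{N_jd_i-l}\frac{\varepsilon_j^\mu}{\mu!}\,\partial_z^\mu\, g_{i,l+\mu}(p_j(z),w^j)\Big|_{z=\sigma_j}.$$
Suppose all $R_{jil}$ vanish. Then, for every $t$, the rational function $g(\hat x(z)(t))$ has no pole at any $\sigma_j$. By conjugation it has none at any $\bar\sigma_j$. It vanishes at infinity, so it is identically zero, and $\hat x(z)\in P$ for real $z$.

Expand $\hat x(1/s)=x_0+\sum_{\kappa\ge1}s^\kappa x_\kappa$, and define
$$\Psi(e,w)=\big((R_{jil}),\ (\Pi x_\kappa)_{\kappa=1}^k\big)\in\prod_jC(\Delta_j,\mathbb C^{N_jd})\times(\operatorname{Ker}\Lambda)^k.$$
This is a continuous polynomial mapping of real Banach spaces, and $\Psi(0,w)=((G(x_0,w^j))_j,\,0)$. So $\Psi(0,v)=0$. By freeness, the range of $\partial_w\Psi(0,v)$ is the whole first factor. The second component of $\partial_e\Psi(0,v)$ is
$$e\mapsto\Big(2\operatorname{Re}\sum_j\chi_je_j\sigma_j^{\kappa-1}v^j_1\Big)_{\kappa=1}^k.$$
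This operator is onto. Indeed, given $h_1,\dots,h_k\in\operatorname{Ker}\Lambda$, expand $h_\kappa/2$ on $\Delta_\alpha$ in the basis of velocities, and solve one Vandermonde system for each basis vector. The terms belonging to $\Delta_\alpha$ then contribute $\chi_\alpha h_\kappa$.

Hence $\Psi'(0,v)$ is onto. By Lyusternik's theorem [1], the image of $\Psi$ contains a neighbourhood of zero.

Let $y_\kappa$ be the Taylor coefficients of a smooth arc $y(s)$ in $P$ through $x_0$. For small $\rho>0$ we can solve $\Psi(e,w)=(0,(\rho^\kappa\Pi y_\kappa)_\kappa)$. The arc $x(s)=\hat x(\rho/s)$ is feasible and lies in a slice. It has the same $k$-jet as $y$ in the chart given by $\Pi$, so $x(s)=y(s)+O(s^{k+1})$. ∎

The next lemma uses standard arguments on free rational curves; compare [5, Section 3].

**Lemma 5.2** *If $d<n$, then $M\setminus M^\circ$ lies in a proper algebraic subset $\Sigma$ of $M_{\mathbb C}$. If $\sum d_i^2\le n$, then $M^\circ=M$.*

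**Proof.** Let $c=p+v(\zeta)$ lie in $M_{\mathbb C}$, with $v_N\ne0$. By nonsingularity, $g'(c(\zeta))$ defines a surjection of bundles $\mathcal O(N)^n\to\bigoplus\mathcal O(Nd_i)$ on $\mathbb P^1$. Let $\mathcal E$ be its kernel. First order variations of $c$ among curves of degree $N$ in $M_{\mathbb C}$ are sections of $\mathcal E$.

The operator $\partial_vG$ is the induced mapping on sections vanishing at $0$. So $v$ is free if $H^1(\mathcal E(-1))=0$. This holds if the sections of $\mathcal E$ span one fibre, since $\mathcal E$ is then a sum of line bundles of nonnegative degrees.

Let $d<n$ and $N=1$. Divide the variety of pairs $(p,v)$ with $p\in M_{\mathbb C}$, $v\ne0$, $G(p,v)=0$ into finitely many smooth strata. Let $\Sigma$ be the Zariski closure of the critical values of their projections to $M_{\mathbb C}$. It is a proper subset. For $p\in M\setminus\Sigma$, every line in $M_{\mathbb C}$ through $p$ is free.

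The $d$ forms $g_{il}(p,\cdot)$ therefore define a cone of dimension $n-d\ge1$ that is smooth as a scheme outside the origin. A generically reduced complete intersection is reduced. So a linear form vanishing on this cone belongs to the ideal of the $g_{il}(p,\cdot)$, and is a combination of the $g_i'(p)$. Thus the cone spans $T_pM_{\mathbb C}$.

Let $\sum d_i^2\le n$. Chen and Zhu [5, Corollary 1.6] prove that any two points of $M_{\mathbb C}$ then lie on a polynomial curve in $M_{\mathbb C}$. Fix $p\in M$. The nonconstant curves with $c(0)=p$ form countably many smooth families of fixed degree, and their values $c(1)$ cover $M_{\mathbb C}\setminus\{p\}$. By Sard's theorem, $c\mapsto c(1)$ is a submersion at some member of some family.

For that member, the sections of $\mathcal E$ vanishing at $0$ span the fibre at $1$. So $\mathcal E(-1)$ is a sum of line bundles of nonnegative degrees. The curve is therefore free, and $\mathcal E(-1)$ is also spanned at $0$. The latter means that $v\mapsto v_1$ is there a submersion from the manifold of free curves at $p$ to $T_pM_{\mathbb C}$. Hence $p\in M^\circ$. ∎

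Call $x_0\in P$ *generic* if $x_0(I)$ is Zariski dense in $M_{\mathbb C}$ for every nondegenerate interval $I\subset\Delta$.

**Lemma 5.3** *Generic points form a residual subset of $P$. If $x_0$ is generic, then for a residual set of $h\in\operatorname{Ker}\Lambda$, the set $(x_0,h)(I)$ is Zariski dense in the tangent bundle $TM_{\mathbb C}$ for every such $I$.*

**Proof.** Fix an interval $I$ with rational ends and a finite-dimensional space of regular functions on $M_{\mathbb C}$, or on $TM_{\mathbb C}$. It suffices to show that the paths along which no nonzero function of this space vanishes on all of $I$ form an open dense set. Openness is clear.

For a given path, the subspace of functions vanishing along it is determined by finitely many times $t_i$. Take a nonzero $f$ in that subspace. A small change of the path near another time, leaving the values at the $t_i$ unchanged, makes $f$ nonzero there. In the first case this is possible because $f$ vanishes on no open subset of $M$. In the second, genericity gives a time $t$ at which $f(x_0(t),\cdot)$ is a nonzero polynomial on the tangent space. The dimension of the subspace drops, and finitely many such changes prove density. ∎

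**Theorem 5.1** *Let the system $g$ be nonsingular.*

*(a) If $d<n$, there is a proper algebraic subset $\Sigma\subset M_{\mathbb C}$ such that every $x_0\in P$ with values outside $\Sigma$ is flexible. At these points $T_s(x_0;P)=\operatorname{Ker}\Lambda$ and the second order rule holds. If $\sum d_i^2\le n$, one can take $\Sigma=\emptyset$.*

*(b) If $d=n$ and $x_0$ is generic, then $T_s(x_0;P)$ is meagre in $\operatorname{Ker}\Lambda$, and the second order rule fails at $x_0$.*

*(c) If $d>n$ and $x_0$ is generic, then $T_s(x_0;P)=\{0\}$. Thus $x_0$ is a weak local minimum of every function on $P$, and the rule fails.*

**Proof.** Part (a) follows from Lemmas 5.1, 5.2 and 2.1.

For (b) and (c) we use logarithmic forms. These are the regular forms on a smooth quasi-projective variety that have at most logarithmic poles on a normal crossing compactification. They are preserved by pullback under morphisms [9, Chapter 11]. They are closed, and such a form is zero if its cohomology class is zero [7, §3.2].

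By adjunction, $\overline M$ has a rational $\nu$-form $\omega$ with divisor $(d-n-1)H$. For $d\ge n$ it is logarithmic on $M_{\mathbb C}$. For $d>n$, so are the forms $z_i\omega$, where $z_i$ are the coordinates of $\mathbb C^n$.

Take $0\ne h\in T_s(x_0;P)$ and use (2.4). Inside any interval, choose a closed subinterval $I$ for which the complex Zariski closure $B$ of $b(I)$ is minimal. Then $B$ is irreducible, since the preimage of one of its components contains an interval.

We have $\Phi_s(B)\subset M_{\mathbb C}$, and $\Phi_0:B\to M_{\mathbb C}$ is dominant because $x_0$ is generic. On the smooth locus of $B$ the morphisms $\Phi_s$ are homotopic. Their pullbacks of a logarithmic form are therefore cohomologous, and hence equal. In particular,
$$\Phi_s^*\omega=\Phi_0^*\omega\ne0. \tag{5.2}$$

If $d>n$, we also have $\Phi_s^*(z_i\omega)=\Phi_0^*(z_i\omega)$. With (5.2), this gives $\Phi_s=\Phi_0$ on $B$, so $h=0$ on $I$. Such intervals occur inside every interval. Hence $h=0$, a contradiction, and (c) follows.

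Let $d=n$. At a general point of $B$, (5.2) shows that every $\Phi_s$ is a submersion. The kernel of its differential is the kernel of the form $\Phi_s^*\omega$, so it does not depend on $s$. Let $\hat h$ be the coefficient of $s^l$ in $\Phi_s$. Its differential vanishes on that kernel. So the mapping $(\Phi_0,\hat h)$ has generic rank $\nu$ on $B$.

Since $\hat h(b(t))=h(t)$, the set $(x_0,h)(I)$ lies in a variety of dimension $\nu$, whereas $TM_{\mathbb C}$ has dimension $2\nu$. Lemmas 5.3 and 2.1(b) now give (b). ∎

When $x_0$ avoids the set $\Sigma$ constructed from lines, all $N_j$ in Lemma 5.1 can be taken equal to 1. Two sets $\Delta_\alpha$ suffice, each a disjoint union of short intervals. The slice (5.1) then has dimension at most $4k\nu$. So (2.2) already follows from local minimality on slices of dimension $8\nu$.

For the constraint $|x(t)|=1$ with $n\ge3$, the set $M^\circ$ is nonempty and invariant under rotations. The second order rule therefore holds at every feasible point. For $n=2$ it fails at every feasible point, by Theorem 4.1(b).

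For the constraint $x_1(t)^4+\dots+x_n(t)^4=1$, the cone at a generic point is zero for $n=2,3$ and meagre for $n=4$. The rule holds along paths avoiding $\Sigma$ for $n\ge5$, and along all paths for $n\ge16$.

We have not determined whether $\Sigma$ can always be taken empty when $d<n<\sum d_i^2$. Nor have we determined whether the meagre cone in Theorem 5.1(b) can be dense.
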